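# The Minimax Price of Negative Shift in Arbitrary-Positive, Unlabeled Learning under Coordinate-Free Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

*Arbitrary-positive, unlabeled* (aPU) *learning* builds a target classifier from labeled source positives and unlabeled data from both domains. The positive class may change freely, but the negative class must stay fixed. Hammoudeh and Lowd asked whether a weaker assumption would do. This paper answers that question for *coordinate-free* assumptions, meaning those preserved by smooth invertible changes of the features.

We consider linear classifiers in dimension at least two, zero-one loss, known priors, nonatomic negatives, and a target sample at least as large as the smaller source sample. Under every coordinate-free assumption on the negatives, the minimax excess risk is, up to prior-dependent constants, the largest value of

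$$\Psi\big(\Phi(\nu)+\sqrt{d/n}\,\big)-\nu$$

over the permitted shifts. Here $\Phi$ and $\Psi$ are the two ROC curves between the old and new negatives, $\nu>0$ bounds the best linear classifier's risk, $d$ is the VC dimension, and $n$ is the smaller source sample size. Minimizing the existing PURR estimator attains this rate without knowing the assumption.

We also study coordinate-free assumptions on both classes jointly. The fixed-negative model can be enlarged by a shifted, nonatomic, separable instance and remain uniformly learnable exactly when the target's positive prior is at most $1/4$ or equal to $1/2$.

## 1 Introduction

*Positive-unlabeled* (PU) *learning* fits a binary classifier without labeled negatives [3, 4]. Building on Sakai and Shimizu [2], Hammoudeh and Lowd [1] allow the labeled positives to be unrelated to the target's positives. They give consistent risk estimators, including the *positive-unlabeled recursive risk* (PURR), provided the negative class does not move.

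Real negative classes do move. In their spam study, the legitimate email comes from different institutions in the two domains, and their methods still beat the baselines. They close by asking for a weaker assumption that remains statistically sound.

There are many candidates: bounded importance weights, divergence balls, support conditions, and cluster conditions stated topologically. All of these survive a smooth invertible change of features. That property alone lets us treat them together.

This paper makes four contributions. Proofs are deferred to the supplemental materials.

1. We bound PURR's excess zero-one risk under any negative shift, for any VC class (Theorem 1).
2. We prove a matching lower bound for each individual nonatomic shift, in the worst case over feature encodings (Theorem 2). It covers linear classifiers in dimension at least two and applies to all learners.
3. In that setting, we identify the weakest coordinate-free assumption on the negatives for each of three learning goals (Corollary 2).
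4. We determine the priors for which a joint assumption can extend the fixed-negative model to a shifted, nonatomic, separable instance (Theorem 3).

## 2 Ordinary aPU Learning

An *instance* $I=(P,N,P',N')$ lists the source positive, source negative, target positive, and target negative distributions on $\mathbb R^D$. The positive priors $\pi_{\rm tr},\pi\in(0,1)$ of the source and target are known. Put $q=1-\pi$. The marginals are

$$V=\pi_{\rm tr}P+(1-\pi_{\rm tr})N,\qquad U=\pi P'+qN'.$$

A learner receives independent samples of sizes $n_{\rm p},n_{\rm tr},n_{\rm te}$ from $P,V,U$. It may randomize and may output any classifier. Throughout,

$$n=\min\{n_{\rm p},n_{\rm tr}\},\qquad n_{\rm te}\ge n,\qquad \varepsilon_j=\frac{\sqrt{j/n}}{1-\pi_{\rm tr}}.$$

Ordinary aPU learning is the case $N'=N$.

**Risk** We identify a classifier $h$ with the set it labels positive, and write $\mu(f)=\int f\,d\mu$. The target risk is

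$$R(h)=\pi P'(h^c)+qN'(h)=\pi-U(h)+2qN'(h).\tag{1}$$

*Excess risk* means $\mathbb E R(\hat h)-\inf_{h\in\mathcal H}R(h)$. The class $\mathcal H$ has VC dimension $1\le d<\infty$ and satisfies the usual measurability conditions.

**Recursive Risk** Let hats denote empirical measures, and set $\hat N=(\hat V-\pi_{\rm tr}\hat P)/(1-\pi_{\rm tr})$. With zero-one loss, the estimator of [1] is

$$\hat R_{\rm PURR}(h)=\Big|\hat U(h^c)-q\,|\hat N(h^c)|\Big|+q\,|\hat N(h)|.\tag{2}$$

The *PURR learner* returns a minimizer of (2) over $\mathcal H$. Removing the absolute values gives the *uncorrected* estimator, whose expectation is $R_0(h)=\pi-U(h)+2qN(h)$.

## 3 aPU Learning with Negative Shift

A *re-encoding* is a smooth diffeomorphism $T$ of $\mathbb R^D$ that equals the identity outside a compact set. It acts on a distribution by pushforward, and on a pair or an instance by acting on each component.

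A *coordinate-free assumption on the negatives* is a nonempty set $\mathcal A$ of pairs $(N,N')$ of nonatomic distributions that is closed under re-encoding. It leaves $P$ and $P'$ arbitrary.

We measure a shift by its two ROC curves. For $t\ge0$, with $f$ ranging over Borel functions into $[0,1]$, let

$$\Phi(t)=\max\{N(f):N'(f)\le t\},\qquad \Psi(t)=\max\{N'(f):N(f)\le t\}.$$

The maxima exist by the Neyman–Pearson lemma. Both curves are concave, nondecreasing, at least $\min\{t,1\}$, and unchanged by re-encoding. Define the *round-trip gap*

$$G(\nu,\varepsilon)=\Psi\big(\Phi(\nu)+\varepsilon\big)-\nu.\tag{3}$$

To see why this quantity arises, consider a good classifier that flags a fraction $\nu$ of the new negatives. It may flag $\Phi(\nu)$ of the old ones. A rival that flags $\Phi(\nu)+\varepsilon$ of the old negatives looks equally good, within sampling error. That rival may flag $\Psi(\Phi(\nu)+\varepsilon)$ of the new negatives. The learner therefore pays for the shift once in each direction.

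### 3.1 Relating Negative Shift to Earlier Guarantees

The closest finite-sample work is by Mansouri and Ben-David [5], whose learner samples a shifted version of one class directly. They give nearly matching bounds for realizable problems under a weight-ratio condition, and an agnostic upper bound under general shift. Lee, Mehrotra, and Zampetakis [6] treat realizable problems in which the unlabeled distribution is shifted. Chaudhari, Wald, and Saria [7] detect a novel class under background shift using separability conditions. To our knowledge, no earlier result gives matching bounds for every individual shift and every level of best-in-class risk.

Several ingredients have precedents. Curves that convert source error into target error generalize the transfer exponents of Hanneke and Kpotufe [8]. Compositions of ROC curves describe group privacy in Dong, Roth, and Su [9]. Hiding structure in a random fine partition is the idea behind Ben-David and Urner's lower bound [10], which [5] adapts to PU data. Diffeomorphism invariance in dimension at least two also characterizes the Fisher–Rao metric [11].

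## 4 Recursive Risk Estimation under Negative Shift

When $N'\ne N$, estimator (2) need not converge to the target risk. Its minimizer is nevertheless controlled by the round-trip gap.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every instance and every $\nu\in(0,1/2]$, if some $h\in\mathcal H$ has $R(h)\le\nu$, then the PURR learner has excess risk at most $C\,G(\nu,\varepsilon_d)$.*

The learner uses no knowledge of $\nu$, $\Phi$, or $\Psi$.

**Is the Correction Needed?** Yes. Take three disjoint balls that halfspaces can label in all eight ways. Let every distribution be uniform within each ball, with masses

$$N=(\tfrac14,\tfrac34,0),\qquad N'=(\tfrac34,\tfrac14,0),\qquad P=P'=(0,0,1).$$

Some halfspace has risk zero, and $G(\nu,\varepsilon)\le8\nu+3\varepsilon$. Letting $\nu\downarrow0$ in Theorem 1 shows that PURR's expected risk is $O(\varepsilon_d)$.

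Labeling the first ball positive, however, lowers $R_0$ by $q/4$. The uncorrected learner's risk therefore converges to $3q/4$. The absolute values were introduced in [1] to limit overfitting, but they also protect against negative shift, even with unlimited data. The proof of Theorem 1 applies equally to the non-negativity correction of [4].

## 5 A Matching Lower Bound via Re-encoding

Could a learner designed for one particular shift do better? We show that it gains at most a constant factor, even if it knows the entire instance up to its encoding.

Say that $\mathcal H$ *has $k$ switches* if there are disjoint open balls $Z_+,Z_-$ and $B_{i,+},B_{i,-}$ $(1\le i\le k)$ with the following property. For each $\sigma\in\{\pm1\}^k$, some $h_\sigma\in\mathcal H$ contains $Z_+$ and every $B_{i,\sigma_i}$, and misses the remaining balls.

Any class that shatters $2k+2$ balls has $k$ switches. Halfspaces have $D-1$ switches: use small balls around $\pm e_1,\dots,\pm e_D$ and the sets $\{x:x_D+\sum_{i<D}\sigma_ix_i>0\}$.

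**Theorem 2.** *Let $D\ge2$, let $\mathcal H$ have $k\ge1$ switches, and let $\nu\in(0,1/2]$. Let $I$ be an instance of four nonatomic distributions in which $P$, $P'$, and $N+N'$ are mutually singular. For every learner and all sample sizes, there is a re-encoding of $I$ on which some $h\in\mathcal H$ has risk at most $\nu$, while the learner's excess risk is at least*

$$\frac q3\min\Big\{\frac\pi2,\frac{\pi_{\rm tr}}4\Big\}\,G(\nu,\varepsilon_k).$$

The singularity condition is the disjoint positive support setting of [1]. These hard instances have a single deterministic labeling shared by source and target. Adding a consistent input-output assumption therefore does not improve the rate.

### 5.1 Comparing Replacements for the Fixed-Negative Assumption

Let $\mathcal M(\mathcal A,\nu)$ be the minimax excess risk over instances with $(N,N')\in\mathcal A$ in which some $h\in\mathcal H$ has risk at most $\nu$. The learner may depend on $\mathcal A$ and $\nu$.

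**Corollary 1.** *Let $\mathcal H$ be the halfspaces in $\mathbb R^D$, $D\ge2$. For every coordinate-free assumption $\mathcal A$ on the negatives and every $\nu\in(0,1/2]$,*

$$c\sup_{(N,N')\in\mathcal A}G(\nu,\varepsilon_d)\ \le\ \mathcal M(\mathcal A,\nu)\ \le\ C\sup_{(N,N')\in\mathcal A}G(\nu,\varepsilon_d).$$

*Here $c>0$ depends only on the priors, and PURR attains the upper bound.*

**Table 1.** Minimax excess risk in the setting of Corollary 1, up to prior-dependent constants. Entries are capped at 1, and $\varepsilon=\varepsilon_d\le1$.

| Assumption | Minimax excess risk |
|---|---|
| $N'=N$ | $\varepsilon$ |
| $\mathrm{TV}(N,N')\le\tau$ | $\tau+\varepsilon$ |
| $N'\le\Gamma N$ | $\Gamma-1+\varepsilon$ |
| $N/\Gamma\le N'\le\Gamma N$ | $(\Gamma^2-1)\nu+\Gamma\varepsilon$ |
| Both $\chi^2$ divergences at most $\kappa\le1$ | $\varepsilon+\sqrt{\kappa(\nu+\varepsilon)}+\kappa^{3/4}\nu^{1/4}$ |

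The third row is the usual bounded importance weight condition. It leaves an error floor even as $\nu$ and $\varepsilon$ vanish, because it allows old negatives to *disappear*. A good classifier may cover the region they vacated, and it then looks bad on the source data.

Let $F(\nu)$ be the limit of $\mathcal M(\mathcal A,\nu)$ as all sample sizes grow.

**Corollary 2.** *In the setting of Corollary 1:*

1. *$F(\nu)=0$ for some (equivalently, every) $\nu\in(0,1/2]$ if and only if $N'=N$ throughout $\mathcal A$.*
2. *$\sup_\nu F(\nu)/\nu<\infty$ if and only if some finite $\Gamma$ satisfies $N/\Gamma\le N'\le\Gamma N$ throughout $\mathcal A$.*
3. *$F(\nu)\to0$ as $\nu\downarrow0$ if and only if the pairs are uniformly mutually absolutely continuous, that is, $\sup_{\mathcal A}\max\{\Phi(t),\Psi(t)\}\to0$ as $t\downarrow0$.*

Matching the best classifier thus requires the original assumption. Coming within a constant factor of its risk requires two-sided ratio bounds. Learning nearly separable targets requires much less.

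## 6 Joint Assumptions on Both Classes

A replacement assumption could also restrict the positives whenever the negatives move. One example is "at least one of the two classes is fixed."

A *joint assumption* is any set of instances closed under re-encoding. It is *uniformly learnable* if its minimax excess risk tends to zero as the sample sizes grow. Call an instance *admissible* if some uniformly learnable joint assumption contains it together with every fixed-negative instance.

**Theorem 3.** *Let $D\ge2$, and let $\mathcal H$ have finite VC dimension and shatter two disjoint balls. An admissible nonatomic instance with $P'\perp N'$ and $N'\ne N$ exists if and only if*

$$\pi\le\tfrac14\qquad\text{or}\qquad\pi=\tfrac12.$$

*For these priors, the enlarged model can be chosen to have excess risk $O\big(\sqrt{(d+\log n)/n}/(1-\pi_{\rm tr})\big)$. For no prior does such an instance satisfy $P'\perp N$.*

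The case $\pi=1/2$ reflects the known immunity of balanced error to class mixing [12].

The case $\pi\le1/4$ has a different cause. We add the instances with $N=(N'+P')/2$, in which the old negative class splits evenly into the two target classes. Each of the two models has its own unbiased risk estimator. For these priors, the wrong estimator never rates a classifier above the all-negative one in expectation. The learner can therefore follow whichever estimator reports a significant improvement.

Both exceptions need some old negatives to become positive. If source and target share a deterministic labeling, no nonatomic instance with negative shift is admissible. In particular, "at least one class is fixed" is not uniformly learnable.

## 7 Conclusions

In the setting of Corollary 1, the round-trip gap is the minimax price of negative shift, and PURR pays it up to a constant. The fixed-negative assumption can be weakened for approximate goals. For uniformly vanishing excess risk, every coordinate-free weakening must also constrain the positives.

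These results have limits. They concern exact minimization with known priors, and uniform rather than pointwise guarantees. The re-encodings in Theorem 2 depend on the sample size and may distort distances severely. Assumptions that use a metric, such as Wasserstein bounds or margins, lie outside the lower bounds and remain candidates for improvement.

## 8 Broader Impact

This work is theoretical. Its main practical warning concerns filters that reuse an old reference sample of benign data. Monitoring only for new kinds of benign data is insufficient, since the disappearance of old kinds can also cause persistent error.

---

# Supplemental Materials

## A Nomenclature

| Symbol | Meaning |
|---|---|
| $P,N,V$ | Source positive, negative, and marginal distributions |
| $P',N',U$ | Their target counterparts |
| $\pi_{\rm tr},\pi,q$ | Source positive, target positive, and target negative priors |
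| $\phi(t),\psi(t)$ | $\Phi(t)-t$ and $\Psi(t)-t$, concave and nonnegative on $[0,1]$ |
| $T_\#\mu$ | Pushforward of $\mu$ by $T$ |
| $\bar\mu$ | Coarsening of $\mu$, defined in Section B.2 |

## B Proofs

We use two standard facts. First, the empirical measure of $m$ independent draws satisfies

$$\mathbb E\sup_{h\in\mathcal H}|\hat\mu(h)-\mu(h)|\le C'\sqrt{d/m}\tag{4}$$

for a universal $C'$ [13, Chapters 3–4].

Second, if $\chi$ is concave and nonnegative on $[0,1]$, then

$$\chi(b)\le\max\Big\{\frac bt,\frac1{1-t}\Big\}\chi(t)\qquad(0<t<1,\ 0\le b\le1).\tag{5}$$

To see this, write $t$ as a convex combination of $0$ and $b$ when $b\ge t$, and of $b$ and $1$ otherwise.

### B.1 Proof of Theorem 1

Put $\varepsilon=\varepsilon_d$ and $t=\Phi(\nu)+\varepsilon$. If $t\ge3/4$, then $G(\nu,\varepsilon)\ge1/4$ and the claim is trivial. Assume $t<3/4$, so that

$$G(\nu,\varepsilon)=\phi(\nu)+\varepsilon+\psi(t).$$

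The population version of (2) is

$$L(h)=|\pi-U(h)+qN(h)|+qN(h)=\max\{R_0(h),\,U(h)-\pi\}.$$

By (1), $R_0(h)=R(h)+2q(N-N')(h)$. Also $U(h)-\pi\le qN'(h)\le R(h)$. Consequently,

$$L(h)\ge R_0(h),\qquad L(h)\ge qN(h),\qquad L(h)\le R(h)+2q\,\phi(N'(h)).\tag{6}$$

(The non-negativity correction gives $\max\{R_0(h),qN(h)\}$, which also satisfies (6).)

Let $\Delta=\sup_{\mathcal H}|\hat R_{\rm PURR}-L|$. Absolute value is 1-Lipschitz, so

$$\Delta\le\sup_{\mathcal H}|\hat U-U|+2q\sup_{\mathcal H}|\hat N-N|.$$

By (4), $\mathbb E\Delta\le C_0\varepsilon$ for a universal $C_0$.

Fix $h\in\mathcal H$ with $R(h)\le\nu$. Then $N'(h)\le\nu/q$, and (5) gives $q\,\phi(N'(h))\le2\phi(\nu)$. The minimizer $\hat h$ therefore satisfies

$$L(\hat h)\le R(h)+4\phi(\nu)+2\Delta\le4t+2\Delta.\tag{7}$$

The middle inequality in (6) now gives $qN(\hat h)\le4t+2\Delta$. Applying (5) with $\varepsilon\le t<3/4$ yields

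$$q\,\psi(N(\hat h))\le(4+2\Delta/\varepsilon)\,\psi(t).$$

Finally,

$$R(\hat h)=R_0(\hat h)+2q(N'-N)(\hat h)\le L(\hat h)+2q\,\psi(N(\hat h)).$$

Combining this with (7) and taking expectations,

$$\mathbb ER(\hat h)-R(h)\le4\phi(\nu)+2C_0\varepsilon+(8+4C_0)\psi(t)\le(8+4C_0)\,G(\nu,\varepsilon).$$

Let $R(h)$ approach its infimum over $\mathcal H$. ∎

### B.2 Simulating a Coarsening by Re-encodings

Fix open balls $B_1,\dots,B_J$ and Borel *weights* $f_1,\dots,f_J\ge0$ with $\sum_jf_j=1$. The *coarsening* of a distribution $\mu$ is

$$\bar\mu=\sum_j\mu(f_j)\,\mathrm{Unif}(B_j).$$

**Lemma 1.** *Let $D\ge2$ and let $\mu_1,\dots,\mu_4$ be nonatomic distributions. For every $m$ and every $\eta>0$, there is a random re-encoding $T$ such that:*

1. *If we draw $T$ and then $m$ independent points from each $T_\#\mu_l$, the joint law of the points is within total variation $\eta$ of $\bigotimes_l\bar\mu_l^{\otimes m}$.*
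2. *$\mathbb E|T_\#\mu_l(A)-\bar\mu_l(A)|\le\eta$ for every $l$ and every Borel set $A$.*

*Proof.* **Step 1: Choose Cubes.** Let $\mu=\sum_l\mu_l$ and fix $\zeta>0$. Translate the dyadic grid so that all its faces are $\mu$-null. For a grid cube $Q$ of positive mass, put $f_j^Q=\mu(f_j1_Q)/\mu(Q)$.

By nonatomicity and martingale convergence, a sufficiently fine grid satisfies

$$\max_Q\mu(Q)\le\zeta,\qquad \sum_j\int|f_j^{Q(x)}-f_j(x)|\,d\mu(x)\le\zeta,\tag{8}$$

where $Q(x)$ is the cube containing $x$. Keep finitely many cubes of positive mass, and shrink them slightly about their centers $x_Q$. This gives disjoint closed cubes $Q^\circ$ that miss at most $\zeta$ of the mass of $\mu$.

**Step 2: Move the Cubes.** For each retained cube, independently draw a point $c_Q$ from $K_Q=\sum_jf_j^Q\,\mathrm{Unif}(B_j)$. For $\xi>0$, define

$$T'(x)=c_Q+\xi(x-x_Q)\qquad(x\in Q^\circ).$$

The image cubes are disjoint with probability tending to 1 as $\xi\downarrow0$. When they are disjoint, $T'$ extends to a re-encoding $T$ as follows.

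Since $D\ge2$, the space of tuples of distinct points is open and connected. The centers can thus be moved smoothly from $(x_Q)$ to $(c_Q)$ without collisions. Shrink all cubes to a scale below $\xi$ that keeps them disjoint along these paths. Translate them along the paths, and then expand them to scale $\xi$.

At each time, the velocity field is affine on each of finitely many disjoint compact cubes. Smooth cutoffs extend it to a compactly supported field, whose flow is $T$. This construction can be made smooth in $(c_Q)$ near any given configuration, so a countable cover makes it measurable. If the image cubes overlap, let $T$ be the identity.

**Step 3: Compare the Laws.** Draw the $4m$ points from the original distributions. Except with probability $4m\zeta+16m^2\zeta$, they lie in distinct retained cubes.

Conditionally on such points, their images under $T'$ are independent. Each has law $K_Q$ translated by $O(\xi)$. Translation is continuous in $L^1$, so this law tends to $K_Q$ in total variation, uniformly over the retained cubes and their points. By (8), the mixture $\int K_{Q(x)}\,d\mu_l(x)$ is within $\zeta$ of $\bar\mu_l$. Choosing $\zeta$ small and then $\xi$ small proves part 1.

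For part 2, apply part 1 with $m\ge2$ and accuracy $\eta'=\min\{\eta,\eta^2/3\}$. Let $X=T_\#\mu_l(A)$ and $x=\bar\mu_l(A)$. The events that one draw, and that two draws, fall in $A$ give $|\mathbb EX-x|\le\eta'$ and $|\mathbb EX^2-x^2|\le\eta'$. Hence $\mathbb E(X-x)^2\le3\eta'\le\eta^2$. ∎

**Commentary** A learner's three samples and one labeled test point can be generated from $m=n_{\rm p}+n_{\rm tr}+n_{\rm te}+1$ draws of each class-conditional distribution. By part 1, its expected risk on $T_\#I$, averaged over $T$, is within $\eta$ of its expected risk on the coarsened instance $\bar I$. By part 2, the risks of any fixed classifier on these two instances differ by at most $\eta$ in $L^1$.

### B.3 Proof of Theorem 2

Put $\varepsilon=\varepsilon_k$, $G=G(\nu,\varepsilon)>0$, and

$$t=\min\{1,\Phi(\nu)+\varepsilon\},\qquad\lambda=\min\{\pi/2,\pi_{\rm tr}/4\}.$$

Choose $f_0,g_0$ with values in $[0,1]$ such that

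$$N'(f_0)\le\nu,\quad N(f_0)=\Phi(\nu),\qquad N(g_0)=t,\quad N'(g_0)=\Psi(t).$$

The equality $N(g_0)=t$ can be arranged by mixing a maximizer with the constant 1.

Let $f=\lambda f_0$ and $g=\lambda g_0$, so that $f+g\le1$. Define $a=N'(f)$, $b=N'(g)$, and $\delta=N(g)-N(f)$. Then

$$b-a\ge\lambda G,\qquad 2qa\le\nu/4,\qquad q(a+b)\le\pi,\qquad0\le\delta\le\lambda\min\{1,\varepsilon\}.\tag{9}$$

**Step 1: Build a Hypercube of Coarsenings.** Set $u=0$ if $n_{\rm tr}\le n_{\rm p}$, and $u=(1-\pi_{\rm tr})\delta/\pi_{\rm tr}$ otherwise. In both cases $u\le\frac14\min\{1,\sqrt{k/n}\}$.

Partition $\mathbb R^D$ into three Borel sets that carry $N+N'$, $P'$, and $P$ respectively. For $\sigma\in\{\pm1\}^k$, use the following weights.

| On the set carrying | Each $B_{i,\sigma_i}$ | Each $B_{i,-\sigma_i}$ | Remaining weight |
|---|---|---|---|
| $N+N'$ | $f(x)/k$ | $g(x)/k$ | $Z_-$ |
| $P'$ | $qb/(\pi k)$ | $qa/(\pi k)$ | $Z_+$ |
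| $P$ | $(1+u)/(2k)$ | $(1-u)/(2k)$ | None |

Call the coarsened instance $\bar I_\sigma$. On it, $h_\sigma$ has risk $2qa$. Every ball $B_{i,\pm}$ has target mass $q(a+b)/k$, so the target marginal does not depend on $\sigma$.

**Step 2: Bound the Information in the Source Samples.** Flip one coordinate of $\sigma$.

If $n_{\rm tr}\le n_{\rm p}$, then $\bar P$ does not change. The marginal $\bar V$ changes by $(1-\pi_{\rm tr})\delta/k$ on two balls, each of mass at least $\pi_{\rm tr}/(2k)$. The $\chi^2$ divergence per draw is at most

$$\frac{4(1-\pi_{\rm tr})^2\delta^2}{k\pi_{\rm tr}}\le\frac{4\lambda^2}{n\pi_{\rm tr}}\le\frac1{4n}.$$

Otherwise, the choice of $u$ gives $B_{i,+}$ and $B_{i,-}$ equal mass under $\bar V$, so $\bar V$ does not change. The distribution $\bar P$ changes by $u/k$ on two balls of mass at least $3/(8k)$. The divergence per draw is at most $16u^2/(3k)\le1/(3n)$.

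In either case, the only affected sample has size $n$. The two laws of the data thus have KL divergence at most $1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

**Step 3: Apply Assouad's Argument.** Let $m_{i,\pm}$ be the fraction of $B_{i,\pm}$ that the learner labels positive, and put $w_i=m_{i,+}-m_{i,-}\in[-1,1]$. Summing the errors on these balls shows that, on $\bar I_\sigma$,

$$R(\hat h)\ge2qa+\frac{q(b-a)}k\sum_{i=1}^k(1-\sigma_iw_i).$$

For uniform $\sigma$, Step 2 gives $\mathbb E[\sigma_iw_i]\le1/2$. By (9), the learner's average risk is at least $2qa+q\lambda G/2$.

**Step 4: Return to Re-encodings.** For each $\sigma$, draw $T$ from Lemma 1. On the instance $T_\#I$, let $X\le1$ be the learner's expected risk minus $R(h_\sigma)$. Averaging over $(\sigma,T)$ gives $\mathbb EX\ge q\lambda G/2-2\eta$.

Since $2qa\le\nu/4$, Markov's inequality gives $\Pr[R(h_\sigma)>\nu]\le2\eta/\nu$. Hence

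$$\mathbb E\big[X\,1\{R(h_\sigma)\le\nu\}\big]\ge q\lambda G/2-2\eta-2\eta/\nu.$$

For small $\eta$, some outcome therefore has both $R(h_\sigma)\le\nu$ and $X\ge q\lambda G/3$. ∎

### B.4 Proofs of the Corollaries and Table 1

**Corollary 1.** Theorem 1 gives the upper bound.

For the lower bound, fix $(N,N')\in\mathcal A$. Choose two parallel lines that are $(N+N')$-null, and let $P$ and $P'$ be uniform on a segment of each. Theorem 2 applies with $k=D-1\ge d/3$, and every re-encoded pair lies in $\mathcal A$. Since $G$ is concave and nonnegative in its second argument, $G(\nu,\varepsilon_k)\ge\sqrt{k/d}\,G(\nu,\varepsilon_d)$. ∎

**Corollary 2.** Let $\omega(t)=\sup_{\mathcal A}\max\{\Phi(t),\Psi(t)\}$. Since $\Psi(\Phi(\nu))\ge\max\{\Phi(\nu),\Psi(\nu)\}$, Corollary 1 implies

$$c\,(\omega(\nu)-\nu)\le F(\nu)\le C\big(\omega(\omega(\nu)+\varepsilon)-\nu\big)\qquad\text{for every }\varepsilon>0.\tag{10}$$

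For part 1, (5) gives $\mathrm{TV}(N,N')\le\sup_b\phi(b)\le\phi(\nu)/\nu$. Thus $F(\nu)=0$ forces $N=N'$. The converse follows from (10).

For part 2, $F(\nu)=O(\nu)$ gives $\omega(t)\le\Gamma t$ on $(0,1/2]$ for some $\Gamma\ge2$, and hence for all $t\ge0$. Applying this to indicator functions gives both ratio bounds. Conversely, those bounds give $\omega(t)\le\Gamma t$, and (10) applies.

Part 3 follows from (10) with $\varepsilon=\nu$. ∎

**Table 1.** The map $\nu\mapsto G(\nu,\varepsilon)$ is concave and nonnegative on $[0,1]$. By (5) and monotonicity in $\varepsilon$,

$$G(\nu,\varepsilon)\ge\tfrac12G(\theta\nu,\theta\varepsilon)\qquad(0<\theta\le1,\ \nu\le1/2).\tag{11}$$

Masses listed below are spread uniformly on disjoint balls.

*Rows 1 and 2.* We have $\Phi(t),\Psi(t)\le\min\{1,t+\tau\}$. Equality holds for $N=(\tau,1-\tau,0)$ and $N'=(0,1-\tau,\tau)$.

*Row 3.* The assumption implies $\mathrm{TV}(N,N')\le1-1/\Gamma$, which gives the upper bound. If $N'$ is $N$ conditioned on a set of mass $1/\Gamma$, then $\phi(\nu)=(1-\nu)(1-1/\Gamma)$, which gives the lower bound.

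*Row 4.* The upper bound follows from $\Phi(t),\Psi(t)\le\Gamma t$. For $N=(1,\Gamma)/(1+\Gamma)$ and $N'=(\Gamma,1)/(1+\Gamma)$, equality holds when $t\le1/(1+\Gamma)$. With $\theta=\min\{1,[(1+\Gamma)(\Gamma\nu+\varepsilon)]^{-1}\}$,

$$G(\theta\nu,\theta\varepsilon)=\theta\big((\Gamma^2-1)\nu+\Gamma\varepsilon\big).$$

If $\Gamma\le2$, then $\theta\ge1/6$. If $\Gamma>2$ and $\theta<1$, the displayed value is at least $1/2$. Now apply (11).

*Row 5.* Cauchy–Schwarz gives $\Phi(x),\Psi(x)\le x+\sqrt{\kappa x}$. Hence $G(\nu,\varepsilon)\le t+\sqrt{\kappa t}-\nu$ for $t=\nu+\sqrt{\kappa\nu}+\varepsilon$, and this has the stated order.

For the lower bound, give the first two of three balls the masses

$$N:\ \tfrac1{10}\big(\nu+\sqrt{\kappa\nu},\ t\big),\qquad N':\ \tfrac1{10}\big(\nu,\ t+\sqrt{\kappa t}\big).$$

Since $t<2.3$, the third ball has mass at least $1/2$ under both. Each ball contributes at most $\kappa/10$ to either divergence. Also $G(\nu/10,\varepsilon/10)\ge(t+\sqrt{\kappa t}-\nu)/10$, so (11) applies. ∎

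### B.5 Proof of Theorem 3

Define the signed measures

$$s=U-2qN'=\pi P'-qN',\qquad s_0=U-2qN.$$

Then $R(h)=\pi-s(h)$ and $R_0(h)=\pi-s_0(h)$. Both measures have total mass $2\pi-1$.

**Necessity.** Let $I$ be admissible and nonatomic, with $P'\perp N'$ and $N'\ne N$. Let $\mathcal O$ be the set of bounded Borel functions $f$ with $\inf f>0$ and $(U-qN)(f)>0$. This set is open in the supremum norm. We first show that

$$s(f)\,s_0(f)\ge0\qquad\text{for every }f\in\mathcal O.\tag{12}$$

Suppose $f$ violates (12). Rescale it so that $f\le1$ and $(U-qN)(f)\le\pi$. Coarsen $I$ onto the two shattered balls with weights $f$ and $1-f$. Then $\bar U-q\bar N$ is a nonnegative measure of mass $\pi$. Therefore

$$\bar I_0=\big(\bar P,\ \bar N,\ (\bar U-q\bar N)/\pi,\ \bar N\big)$$

is a fixed-negative instance, and it generates the same data as $\bar I$.

Consider a classifier that labels fractions $m_1,m_2$ of the two balls positive. Its risk on $\bar I$ is $\pi-m_1s(f)-m_2s(1-f)$. Its risk on $\bar I_0$ is the same expression with $s_0$ in place of $s$. The class $\mathcal H$ attains both minima.

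Since $s(f)$ and $s_0(f)$ have opposite signs, any learner's two excess risks sum to at least $\min\{|s(f)|,|s_0(f)|\}$, at every sample size. By Lemma 1, we may replace $\bar I$ by a re-encoding of $I$ at arbitrarily small cost. This contradicts admissibility and proves (12).

Now choose $S$ with $P'(S)=1$ and $N'(S)=0$. Put $\beta=N(S)$ and $f_*=1_S/\pi+1_{S^c}/q$. Then

$$s(f_*)=0,\qquad(U-qN)(f_*)=1-\beta(1-2\pi)/\pi.$$

*Case 1: $\beta(1-2\pi)<\pi$.* Here $f_*\in\mathcal O$. Choose a bounded $v$ with $s(v)=1$. For every small bounded $w$ with $s(w)=0$ and every small $\theta>0$, (12) gives

$$s_0(f_*+w+\theta v)\ge0\ge s_0(f_*+w-\theta v).$$

Letting $\theta\downarrow0$ gives $s_0(f_*+w)=0$. Thus $s_0$ vanishes on the kernel of $s$, so $s_0=\gamma s$ for some scalar $\gamma$. Since $N\ne N'$, we have $\gamma\ne1$. Comparing total masses forces $\pi=1/2$.

If $P'\perp N$, we can choose $S$ with $\beta=0$, which falls in this case. Then $s_0(S)=\pi=s(S)$ forces $\gamma=1$, a contradiction. This proves the theorem's last sentence.

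*Case 2: $\beta(1-2\pi)\ge\pi$.* Here $\pi<1/2$. If $\pi>1/4$, then $\beta\ge\pi/(1-2\pi)>1/2$, and so

$$s_0(S^c)=q(2\beta-1)>0,\qquad s(S^c)=-q<0,\qquad(U-qN)(S^c)=q\beta>0.$$

For small $\theta>0$, the function $1_{S^c}+\theta$ lies in $\mathcal O$ and violates (12). Hence $\pi\le1/4$.

**Sufficiency for $\pi=1/2$.** Add to the fixed-negative model every instance with $N=\frac34N'+\frac14P'$. This family is closed under re-encoding and contains nonatomic separable instances with $N\ne N'$.

On the added instances $s_0=s/2$, and on the original ones $s_0=s$. Maximizing $\hat s_0=\hat U-2q\hat N$ over $\mathcal H$ thus gives excess risk at most $4\,\mathbb E\sup_{\mathcal H}|\hat s_0-s_0|$. By (4), this is $O(\varepsilon_d)$.

**Sufficiency for $\pi\le1/4$.** Add instead every instance with $N=\frac12(N'+P')$. This family is also closed under re-encoding and contains the required instances. Define

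$$s_1=\frac{4\pi qN-U}{1-2\pi}.$$

On an added instance, $2qN-U=(1-2\pi)P'$. Hence $s_0\le0$ as a measure, and $s=2\pi P'-U=s_1$.

On a fixed-negative instance, $s=s_0$. Moreover $U\ge qN\ge4\pi qN$, so $s_1\le0$. In every instance of the enlarged model, one of $s_0,s_1$ therefore equals $s$ and the other is nonpositive.

Let $\hat s_0,\hat s_1$ be the plug-in estimates. By (4) and McDiarmid's inequality, with probability at least $1-1/n$ both are accurate uniformly over $\mathcal H$ to within

$$\xi=\frac{C''}{1-\pi_{\rm tr}}\sqrt{\frac{d+\log n}{n}},$$

where $C''$ is universal. The learner maximizes $\hat s_j(h)$ over $j\in\{0,1\}$ and $h\in\mathcal H$. It returns the maximizing $h$ if the maximum exceeds $\xi$, and the all-negative classifier otherwise.

On the accuracy event, the estimate of the nonpositive measure never exceeds $\xi$. A maximum above $\xi$ therefore comes from the estimate of $s$, and the excess risk is at most $2\xi$. If the maximum is at most $\xi$, then $\sup_{\mathcal H}s\le2\xi$, so the all-negative classifier also has excess risk at most $2\xi$. The expected excess risk is thus at most $2\xi+1/n$. ∎
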